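# Generalization of Nonconvex Learning and Meta-Learning: Reusing Data by Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a model trained by many passes over a fixed dataset can generalize when the objective is smooth but nonconvex, as the objective of Model-Agnostic Meta-Learning (MAML) generally is. Given $N$ samples in dimension $d$, we give a polynomial-time algorithm whose output has expected squared population gradient $\tilde{\mathcal O}(1/N+d^{2/3}/N^{4/3})$. For $d\le\sqrt N$ this is the rate $1/N$, which cannot be improved even for strongly convex losses in one dimension. For MAML with $m$ tasks, $n$ samples per task and $K$ adaptation samples, the bound holds with $N\asymp mn/K$ for recurring tasks and with $N=m$ for unseen tasks.

The proof uses a new connection between stability and generalization. A mildly stable algorithm can overfit its sample, but reweighting the sample removes the bias, and the weights can be learned from a second, more stable sample. The same method answers $k$ adaptively chosen statistical queries with error $\tilde{\mathcal O}(1/\sqrt N+\sqrt k/N)$. This improves the classical bound $k^{1/4}/\sqrt N$ and matches the known lower bound up to logarithmic factors.

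## 1 Introduction

Meta-learning uses data from earlier tasks to prepare a model for a new one. MAML [1] does so by searching for an initialization that has small loss after a gradient step on a few samples of the test task. The search passes over the same training data many times, so the gradients it computes become biased estimates of the population gradients.

Fallah, Mokhtari and Ozdaglar [2] controlled this effect through algorithmic stability. For $m$ tasks with $n$ samples each, they obtained a test error of order $1/(mn)$ when the meta-objective is strongly convex. They left the nonconvex case open and pointed out that the obstacle is present already in ordinary supervised learning: stepsizes small enough to ensure stability are too small to reach a stationary point in polynomial time.

We address this problem for general smooth losses, including MAML. Without convexity, the standard goal is a model at which the gradient of the *population* loss $F$ is small. The table compares bounds on $\mathbb E\|\nabla F\|^2$ from $N$ samples in dimension $d\le N$, omitting logarithms and regularity constants. The two rows with a warm start assume a bounded domain.

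| Method | Bound | Polynomial time | Gives $1/N$ when |
|---|---|---|---|
| One pass with variance reduction [3] | $N^{-2/3}$ | yes | never |
| Uniform convergence of gradients [4, 5] | $d/N$ | yes | $d=\mathcal O(1)$ |
| Global warm start, then one pass [6] | $d^{1/3}/N$ | no | $d=\mathcal O(1)$ |
| **Theorem 3** | $1/N+d^{2/3}/N^{4/3}$ | yes | $d\le N^{1/2}$ |
| **Corollary 2** (with a warm start) | $1/N+d/N^{5/3}$ | no | $d\le N^{2/3}$ |

Our results answer three questions.

- *Can nonconvex training generalize at the rate of convex training?* It can, in dimension up to $\sqrt N$. Moreover, whenever $d=N^c$ with $0<c<1$, our bound is polynomially smaller than all three earlier bounds in the table. For MAML this covers both recurring and unseen tasks, with no convexity assumption.

- *How stable does the algorithm have to be?* Classical arguments need stability $\epsilon$ to guarantee accuracy $\epsilon$. We show that stability of order $1/\sqrt{\log N}$ suffices for accuracy $\tilde{\mathcal O}(1/\sqrt N)$ if the algorithm reweights its data.

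- *How accurately can a dataset be reused by an arbitrary adaptive procedure?* For $k$ statistical queries, the optimal error is $1/\sqrt N+\sqrt k/N$, up to a factor $\log^3N$.

**Related work:** Stability bounds were developed in [7], applied to gradient methods in [8], and extended to meta-learning in [2, 9]. Convergence of nonconvex MAML with fresh samples was studied in [10]. The one-pass rate is optimal in a high-dimensional oracle model that excludes adaptive reuse of samples [11]. The recent paper [12] attains that rate through stability and asks whether reuse can improve it. Theorem 3 shows that it can, for bounded gradients and $d$ polynomially smaller than $N$.

Adaptive data analysis was introduced in [13], and its relation to gradient methods was studied in [14]. To our knowledge, the best previous error bound on unrestricted domains is $\tilde{\mathcal O}(k^{1/4}/\sqrt N)$ [15], while the lower bounds of [16, 17] give $\Omega(\sqrt k/N)$. The stronger lower bounds of [18] require the answers to be close to the unweighted sample means, so they do not apply to our method.

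Several of our tools come from differential privacy. Our stability notion is a form of concentrated differential privacy [19]. Checking one sample against another is the idea of the reusable holdout [20], and our weight update is related to private multiplicative weights [21]. Aggregating noisy gradient differences along a binary tree follows [22, 23]. The new ingredients are the reweighted generalization inequality (Theorem 1) and the cascade that learns the weights (Theorem 2).

## 2 Problem formulation

We use the model of [2]. There are $m$ tasks with data distributions $p_1,\dots,p_m$, a loss $\ell(w,z)$, and a closed convex set $\mathcal W\subseteq\mathbb R^d$. An *episode* $\xi=(\mathcal D,z)$ of task $i$ consists of a batch $\mathcal D$ of $K$ samples and one further sample $z$, drawn independently from $p_i$. Let $P_i$ be its law. The loss after adaptation is

$$
f(w,\xi):=\ell\Big(w-\frac{\alpha}{K}\sum_{z'\in\mathcal D}\nabla\ell(w,z'),\;z\Big). \tag{1}
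$$

With $P:=\frac1m\sum_iP_i$, the population problem is

$$
\min_{w\in\mathcal W}F(w):=\mathbb E_{\xi\sim P}[f(w,\xi)]. \tag{2}
$$

Each task supplies $n$ samples for adaptation and $n$ for evaluation. We divide them into disjoint episodes, which gives $N=m\lfloor n/K\rfloor$ independent data points.

Our analysis applies to any smooth $f$ in (2). In particular, taking $m=1$ and $f=\ell$ gives ordinary learning from $N$ i.i.d. samples. We measure the *test error* by

$$
\mathcal G(w):=\operatorname{dist}\big(-\nabla F(w),\,\mathcal N_{\mathcal W}(w)\big),
$$

where $\mathcal N_{\mathcal W}(w)$ is the normal cone. At interior points of $\mathcal W$ this equals $\|\nabla F(w)\|$.

**Blocks and queries.** Let $J:=\lceil\log_2N\rceil$. We form $J$ disjoint blocks, each containing $\lfloor N/(mJ)\rfloor$ data points from every task, and write $b$ for the size of a block. A *query* is a bounded measurable function $q$ of a data point, with values in $\mathbb R^d$. We write $Pq$ for its population mean and $\hat P_jq$ for its average over block $j$. Every symbol $Z$ denotes a fresh standard Gaussian vector.

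We will use the function

$$
\phi(g):=g+h(g),\qquad h(g):=\max_{|c|\le1}\{cg-c^2/2\}. \tag{3}
$$

Here $h$ is the Huber function, so $0\le h(g)\le g^2/2$. The derivative $\phi'(g)$ is $1+g$ truncated to $[0,2]$.

Algorithm 1 maintains a weighted estimate on each block. It moves the estimate of block $j$ toward that of block $j+1$, using a message whose noise level increases with $j$.

> **Algorithm 1: Reweighting cascade**
>
> **Input:** parameters $\gamma,V>0$. For $1\le j\le J$, set
> $$\gamma_j^2:=2^{1-j}\gamma^2,\qquad \eta_j:=\frac{b\gamma_j^2}{V},\qquad \sigma_j:=\frac{16\sqrt V}{b\gamma_j}.$$
> **State:** real functions $g^1,\dots,g^{J-1}$ of a data point, initially zero. The weights are $u^j:=\phi'(g^j)$ for $j<J$, and $u^J:=1$.
>
> **One round on a query $q$:**
> 1. Compute $y^j:=\hat P_j[u^jq]$ for all $j\le J$.
> 2. For each $j<J$, publish $x^j:=y^j-y^{j+1}+\sigma_jZ^j$.
> 3. For each $j<J$, replace $g^j(\cdot)$ by $g^j(\cdot)-\eta_j\langle x^j,q(\cdot)\rangle$.

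Only the values of $g^j$ on block $j$ need to be stored.

**The reweighted oracle.** Suppose that $T$ queries arrive adaptively, and that positive bounds $s_t\ge\sup_\xi\|q_t(\xi)\|$ are fixed in advance. We use one copy of Algorithm 1 with $V=b\sum_ts_t^2$. On query $q_t$ we run $b$ rounds, let $\bar y_t$ be the average of the $b$ values of $y^1$, and publish

$$
a_t:=\bar y_t+\nu_tZ_t,\qquad \nu_t^2:=\frac{64\,s_t\sum_{t'}s_{t'}}{b^2\gamma^2}. \tag{4}
$$

Algorithm 2 uses this oracle for training. The constants $\bar G$, $\bar L$ and $\Delta$ are those of Assumption 1 below. When $\mathcal W=\mathbb R^d$, its update is a normalized gradient step.

> **Algorithm 2: Reweighted training**
>
> **Input:** $w_0\in\mathcal W$ and $\epsilon\in(0,\bar G]$. Set
> $$\beta:=\epsilon/\bar L,\quad H:=\lfloor\log_2(\bar G/\epsilon)\rfloor,\quad T_0:=2\lceil\bar L\Delta/(\bar G\epsilon)\rceil,\quad T:=2^HT_0.$$
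> The *depth* $l(t)$ is the smallest $l\in\{0,\dots,H\}$ such that $2^{H-l}$ divides $t$. Give the oracle the bounds $s_t:=2^{-5l(t)/4}\bar G$.
>
> **For** $t=0,\dots,T-1$, with $l=l(t)$:
> 1. If $l=0$, query $q_t:=\nabla f(w_t,\cdot)$ and set $v_t:=a_t$.
> 2. If $l>0$, let $t^-:=t-2^{H-l}$. Query $q_t:=2^{-l/4}(\nabla f(w_t,\cdot)-\nabla f(w_{t^-},\cdot))$ and set $v_t:=v_{t^-}+2^{l/4}a_t$.
> 3. Let $w_{t+1}$ minimize $\langle v_t,w\rangle$ over $\{w\in\mathcal W:\|w-w_t\|\le\beta\}$. Set $c_t:=\langle v_t,w_t-w_{t+1}\rangle/\beta$.
>
> **Return** $\hat w:=w_{\tau+1}$, where $\tau$ is uniform over the $T/2$ indices with the smallest $c_t$.

## 3 Theoretical results

We first reduce the test error to the error of the oracle. We then bound the latter by stability, and finally consider unseen tasks and arbitrary adaptive queries. The notation $\mathcal O(1)$ stands for an absolute constant, and $\tilde{\mathcal O}$ also hides powers of $\log N$.

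**Assumption 1.** For every $\xi$, the gradient $\nabla f(\cdot,\xi)$ is bounded in norm by $\bar G$ and is $\bar L$-Lipschitz on $\mathcal W$. The initial point $w_0$ is independent of the data, and $\mathbb E[(F(w_0)-\inf_{\mathcal W}F)^2]\le\Delta^2$ for some $\Delta>0$.

**Assumption 2.** We have $N\ge4$ and $N/m\ge J$.

Assumption 2 asks for logarithmically many episodes per task, and its second part is automatic when $m=1$. It implies $N/(2J)\le b\le2^J$. The following lemma verifies the regularity conditions for MAML.

**Lemma 1** ([2, 10]). *Suppose that $\|\nabla\ell(\cdot,z)\|\le G$ on $\mathcal W$, and that $\ell(\cdot,z)$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian on $\mathbb R^d$. If $0\le\alpha\le1/L$, then (1) satisfies the gradient conditions of Assumption 1 with $\bar G=4G$ and $\bar L=4L+2\alpha\rho G$.*

### 3.1 Optimization error

The first result holds for any way of answering the queries. Its proof is in Appendix B.

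**Proposition 1.** *Under Assumption 1, the queries of Algorithm 2 satisfy*

$$
\sup_\xi\|q_t(\xi)\|\le s_t,\qquad \sum_ts_t^2\le2\bar G^2T_0,\qquad \sum_ts_t\le7\bar GT_0.
$$

*Moreover,*

$$
\mathbb E[\mathcal G(\hat w)^2]\le\mathcal O(1)\Big(\epsilon^2+\frac1{T_0}\,\mathbb E\sum_t\|a_t-Pq_t\|^2\Big).
$$

### 3.2 Generalization error

We view an algorithm as publishing a sequence of messages, called its *transcript*. Any randomness used to choose queries is included in the transcript, so each query is determined by the earlier messages. A message *reads* a block if its conditional law, given the data and the earlier messages, depends on that block.

**Definition 1.** Let $\mathcal S$ and $\mathcal S'$ be datasets that differ in one point of block $j$. Let $\Lambda$ be the density of the transcript under $\mathcal S'$ with respect to its law under $\mathcal S$. The algorithm is *$\gamma$-stable in block $j$* if, for every such pair, $\Lambda$ exists and

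$$
\mathbb E[\Lambda^p\mid\mathcal S]\le e^{p^2\gamma^2/2}\qquad\text{for all }p\ge1.
$$

The ratio $\Lambda$ is the product of the conditional likelihood ratios of the messages. A group of messages is *$\gamma$-stable* if the product over that group satisfies the same inequality.

For a bounded function $g$ chosen by a $\gamma$-stable algorithm, the gap $Pg-\hat P_jg$ can be of order $\gamma$. The next theorem shows that applying $\phi$ on the empirical side reduces this to order $\gamma^2$, even when $g$ is polynomially large.

**Theorem 1.** *Suppose an algorithm is $\gamma$-stable in block $j$, with $\gamma\le1/2$. Let $g$ be a real function determined by its transcript, with $\mathbb E[\hat P_jg^2]\le B^2$. Then*

$$
\mathbb E\big[Pg-\hat P_j\phi(g)\big]\le2\gamma^2+2B\,e^{-1/(9\gamma^2)}.
$$

The proof is in Appendix C. To see how the theorem is used, consider the potential

$$
\Phi_j(g):=\hat P_j\phi(g)-Pg. \tag{5}
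$$

Its derivative in the direction of a scalar query $q$ is $\hat P_j[\phi'(g)q]-Pq$, which is exactly the error of the reweighted estimate. Correcting an error therefore lowers the potential. Theorem 1 says that the potential, which starts at zero, cannot fall much below $-\gamma^2$ in expectation. This limits the total error.

A correction needs the unknown value $Pq$. The cascade substitutes the estimate of the next block. That block is read through noisier messages, so it is more stable, and it is corrected in turn by the block after it. The last block is stable enough to need no correction. The next theorem, proved in Appendix D, shows that the errors of the blocks only add up.

**Theorem 2.** *Let $\gamma^2\le1/(9J)$. Suppose an algorithm runs a bounded number of rounds of Algorithm 1 on adaptively chosen queries $q_r$. Assume that:*

1. *$\sup_\xi\|q_r(\xi)\|\le s_r$ for fixed numbers $s_r$ with $\sum_rs_r^2\le V$ and $b\gamma^2s_r^2\le V$;*
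2. *the algorithm's other messages do not read blocks $2,\dots,J$, and together they are $\gamma/2$-stable in block 1.*

*Then the estimates $y_r^1$ computed in step 1 of these rounds satisfy*

$$
\mathbb E\sum_r\|y_r^1-Pq_r\|^2\le\frac{724\,JV}{b}.
$$

Theorems 1 and 2 use only that the data points are independent, that their laws average to $P$ in each block, and that $J\ge2$ and $b\le2^J$. The algorithm may depend on $P$ and may use additional independent data.

**Proposition 2.** *Under Assumption 2 and with $\gamma^2\le1/(9J)$, the reweighted oracle satisfies*

$$
\mathbb E\sum_t\|a_t-Pq_t\|^2\le\frac{724J}{b}\sum_ts_t^2+\frac{64\,d}{b^2\gamma^2}\Big(\sum_ts_t\Big)^2.
$$

A classical stability bound would have an additional term $\gamma^2\sum_ts_t^2$. That term forces a small $\gamma$, and hence a large amount of noise. Combining Propositions 1 and 2 gives our main result, proved in Appendix E.

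**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $\gamma^2\le1/(9J)$ and set*

$$
D:=\frac{d}{b^2\gamma^2},\qquad \epsilon:=\max\big\{\bar G/\sqrt N,\ (\bar G\bar L\Delta D)^{1/3}\big\}.
$$

*Let $\hat w$ be the output of Algorithm 2 with the reweighted oracle, or $w_0$ if $\epsilon>\bar G$. Then*

$$
\mathbb E[\mathcal G(\hat w)^2]\le\mathcal O(1)\Big(\frac{\bar G^2\log^2N}{N}+(\bar G\bar L\Delta D)^{2/3}+\bar G^2D\Big).
$$

*For $\gamma^2=1/(9J)$ we have $D=\mathcal O(d\log^3N/N^2)$. The numbers of gradient evaluations, arithmetic operations and linear minimizations in step 3 are polynomial in $N$ and $d$.*

For unit constants, test error $\epsilon$ thus requires only $\tilde{\mathcal O}(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ samples.

**Remark 1.** The first term is necessary up to logarithms, by the classical two-point argument. Take $f(w,\xi)=\bar Lw^2/2-\xi w$ on $|w|\le\bar G/(2\bar L)$, with $w_0=0$. Let $\xi\in\{\pm\bar G/2\}$ have mean $\theta$ or $-\theta$, where $\theta=\bar G/(8\sqrt N)$. Then $\mathcal G(w)=|\bar Lw-\mathbb E\xi|$, and the initial gap is $\theta^2/(2\bar L)$. By Pinsker's inequality, the two laws of the dataset are within total variation distance $1/2$. Every algorithm therefore has $\mathbb E[\mathcal G^2]\ge\theta^2/4$ under one of them.

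Lemma 1 turns Theorem 3 into a guarantee for the MAML objective.

**Corollary 1** (Recurring tasks). *Assume the conditions of Lemma 1 and Assumption 2, and let $F(w_0)-\inf_{\mathcal W}F\le\Delta$. If $d\le\min\{N,\ \bar G^2\sqrt N/(\bar L\Delta)\}$, then the choice $\gamma^2=1/(9J)$ gives*

$$
\mathbb E[\mathcal G(\hat w)^2]=\tilde{\mathcal O}\Big(\frac{G^2K}{mn}\Big).
$$

Suppose in addition that $F-\inf_{\mathcal W}F\le\mathcal G^2/(2\mu)$ on $\mathcal W$. This condition holds for $\mu$-strongly convex functions and for many nonconvex ones. The excess population loss is then $\tilde{\mathcal O}(G^2K/(\mu mn))$. For fixed $K$, this is the rate of [2] up to logarithms.

If computation is unrestricted, the warm-start idea of [6] extends the range of dimensions.

**Corollary 2.** *Let $m=1$ and $N\ge8$, and let $\bar G$, $\bar L$ and the diameter of $\mathcal W$ be $\mathcal O(1)$. Take $w_0$ to be a global empirical minimizer on half of the data, and apply Theorem 3 to the other half. Then $\mathbb E[\mathcal G(\hat w)^2]=\tilde{\mathcal O}(1/N+d/N^{5/3})$.*

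**Remark 2.** The transcript is $\gamma$-stable in every block. By Markov's inequality, the algorithm is therefore $(\varepsilon,\delta)$-differentially private for $\varepsilon\le1$ and $\delta\le1/2$ once $\gamma$ is at most a small multiple of $\varepsilon/\sqrt{\log(1/\delta)}$. Up to logarithms, Theorem 3 then gives population gradient norm $N^{-1/2}+(\sqrt d/(N\varepsilon))^{2/3}$. The second term is the rate obtained in [22, 23] for the *empirical* gradient. The population rate in [23] is $N^{-1/3}+(\sqrt d/(N\varepsilon))^{1/2}$.

### 3.3 Generalization to an unseen task

For an arbitrary fixed new task, the bound of [2] involves its total variation distance from the training tasks. We consider the setting in which the training tasks and the new task are drawn independently from a common distribution over tasks. Let $F_{\rm new}$ be the expected loss (1) on the new task, and define $\mathcal G_{\rm new}$ from $F_{\rm new}$ as before.

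Taking one episode from each training task gives $m$ i.i.d. data points whose population loss is $F_{\rm new}$. Theorem 3 therefore applies with a single source and $N=m$.

**Corollary 3** (Unseen tasks). *Assume the conditions of Lemma 1, $m\ge\max\{4,d\}$, $n\ge K$, and $F_{\rm new}(w_0)-\inf_{\mathcal W}F_{\rm new}\le\Delta$. Then*

$$
\mathbb E[\mathcal G_{\rm new}(\hat w)^2]=\tilde{\mathcal O}\Big(\frac{G^2}{m}+\Big(\frac{G\bar L\Delta\,d}{m^2}\Big)^{2/3}\Big).
$$

The tasks need not be close to one another, and $K+1$ samples per task suffice.

### 3.4 Generalization for arbitrary adaptive queries

Proposition 2 controls the average error over the queries, which is enough for training. Adaptive data analysis asks for every answer to be accurate. We obtain this in Appendix F by letting logarithmically many cascades check one another.

**Theorem 4.** *There is a polynomial-time mechanism with the following guarantee. Given $N\ge4$ i.i.d. samples from any distribution $P$, it answers any $k$ adaptively chosen queries $q_t$ with values in $[-1,1]$ so that, with probability at least $9/10$,*

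$$
\max_{t\le k}|a_t-Pq_t|\le\mathcal O(1)\,\log^3N\,\Big(\frac1{\sqrt N}+\frac{\sqrt k}{N}\Big).
$$

The first term is necessary for a single query. The second is necessary on large domains for $k\le N^2$: constant accuracy requires $\Omega(\sqrt k)$ samples [17], and placing that instance on a small fraction of the population gives error $\Omega(\sqrt k/N)$ (see [15]).

The sample complexity for accuracy $\epsilon$ is therefore $\epsilon^{-2}+\sqrt k/\epsilon$ up to logarithms, compared with the upper bound $\sqrt k/\epsilon^2$ of [15]. In particular, $N$ adaptive queries can be answered almost as accurately as one.

## 4 Conclusion and future work

We showed that reweighting removes the bias caused by reusing data, as long as the algorithm is mildly stable. For smooth nonconvex objectives, this gives the optimal statistical rate up to logarithms in dimension up to $\sqrt N$ in polynomial time. On a bounded domain, the range extends to $N^{2/3}$ with unrestricted computation. The method also determines the accuracy of adaptive statistical queries up to logarithms.

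We have not proved that the dimension-dependent term of Theorem 3 is necessary. Our guarantees concern Algorithm 2 and do not cover the original MAML iteration. Finally, forming disjoint episodes costs a factor $K$, which may be avoidable when the adaptation batch is large.

# Appendix

## A Intermediate results

**Proof of Lemma 1.** Let $w\in\mathcal W$, and let $w^+$ be the adapted point in (1). Then

$$
\nabla f(w,\xi)=\Big(I-\frac\alpha K\sum_{z'\in\mathcal D}\nabla^2\ell(w,z')\Big)\nabla\ell(w^+,z).
$$

The first factor has norm at most $2$ and is $\alpha\rho$-Lipschitz in $w$. The second has norm at most $G+\alpha LG\le2G$ and is $2L$-Lipschitz in $w$. Both claims follow. ∎

The next lemma collects standard composition facts; compare [19].

**Lemma 2.** *Fix a block, and consider pairs of datasets that differ in one of its points.*

1. *Suppose the $r$-th message of a group is, given the earlier transcript, Gaussian with covariance $\sigma_r^2I$. Suppose its mean changes by at most $\kappa_r$ between the two datasets. If $\sum_r\kappa_r^2/\sigma_r^2\le c^2$, the group is $c$-stable.*
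2. *Suppose a group consists of at most $M$ consecutive runs of bounded length, and the likelihood ratio of each run lies in $[e^{-\varepsilon},e^{\varepsilon}]$. Then the group is $\varepsilon\sqrt M$-stable.*
3. *If disjoint groups are $c_i$-stable, their union is $(\sum_ic_i)$-stable, however their messages are interleaved.*

*Proof.* For part 1, the likelihood ratio of a Gaussian shifted by a vector of length $\kappa$ has $p$-th moment $e^{p(p-1)\kappa^2/(2\sigma^2)}$. Apply this conditionally to successive messages.

For part 2, the ratio $\lambda$ of a run is a product of conditional likelihood ratios. Its mean, given the transcript before the run, is therefore one. Jensen's inequality gives $\mathbb E\log\lambda\le0$, and Hoeffding's lemma then gives $\mathbb E\lambda^p\le e^{p^2\varepsilon^2/2}$, both conditionally. Apply this to successive runs.

For part 3, let $c=\sum_ic_i$ and let $\Lambda_i$ be the ratio of group $i$. Hölder's inequality gives

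$$
\mathbb E\prod_i\Lambda_i^p\le\prod_i\big(\mathbb E\Lambda_i^{pc/c_i}\big)^{c_i/c}\le e^{p^2c^2/2}.\qquad∎
$$

## B Proof of Proposition 1

**Sizes of the queries.** If $l(t)=l>0$, then $\|w_t-w_{t^-}\|\le2^{H-l}\beta$. The gradient difference in step 2 therefore has norm at most $2^{H-l}\epsilon\le2^{-l}\bar G$, and so $\|q_t\|\le s_t$. The same bound is immediate for $l=0$. At most $2^lT_0$ indices have depth $l$. The claimed sums follow from $\sum_l2^{-3l/2}\le2$ and $\sum_l2^{-l/4}\le7$.

**Errors of the gradient estimates.** Let $e_t:=v_t-\nabla F(w_t)$. The chain $C(t)=\{t,t^-,(t^-)^-,\dots\}$ has strictly decreasing depths and ends at depth zero. Telescoping gives

$$
e_t=\sum_{t'\in C(t)}2^{l(t')/4}(a_{t'}-Pq_{t'}).
$$

Since $\sum_l2^{-l/2}\le4$, the Cauchy–Schwarz inequality yields

$$
\|e_t\|^2\le4\sum_{t'\in C(t)}2^{l(t')}\|a_{t'}-Pq_{t'}\|^2.
$$

An index $t'$ lies in $C(t)$ exactly when $t'\le t<t'+2^{H-l(t')}$. Hence

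$$
\bar e^{\,2}:=\frac1T\sum_t\|e_t\|^2\le\frac4{T_0}\sum_t\|a_t-Pq_t\|^2. \tag{6}
$$

**Descent.** Smoothness gives

$$
F(w_{t+1})\le F(w_t)-\beta c_t+\beta\|e_t\|+\beta\epsilon/2.
$$

Since $2^H\ge\bar G/(2\epsilon)$, we have $\beta T\ge\Delta/\epsilon$. Summing over $t$, we obtain

$$
\bar c:=\frac1T\sum_tc_t\le\epsilon\,\frac{F(w_0)-\inf_{\mathcal W}F}{\Delta}+\frac\epsilon2+\bar e. \tag{7}
$$

**Stationarity.** The ball in step 3 has its center in $\mathcal W$, so the sum rule for normal cones applies. Optimality of $w_{t+1}$ gives

$$
-v_t=\omega+\lambda(w_{t+1}-w_t),\qquad\omega\in\mathcal N_{\mathcal W}(w_{t+1}),\quad\lambda\ge0,
$$

where $\lambda=0$ unless $\|w_{t+1}-w_t\|=\beta$. Take the inner product with $w_{t+1}-w_t$ and use $\langle\omega,w_{t+1}-w_t\rangle\ge0$. This shows that $c_t\ge\lambda\beta=\|v_t+\omega\|$. Therefore

$$
\mathcal G(w_{t+1})\le\|\nabla F(w_{t+1})+\omega\|\le c_t+\|e_t\|+\epsilon.
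$$

The $c_t$ are nonnegative, so the choice of $\tau$ ensures $c_\tau\le2\bar c$ and $\mathbb E\|e_\tau\|^2\le2\,\mathbb E\bar e^{\,2}$. Square the last display at $t=\tau$, and apply (6), (7) and Assumption 1. ∎

## C Proof of Theorem 1

Let $\xi_1,\dots,\xi_b$ be the points of block $j$, and let $\xi_i'$ be an independent copy of $\xi_i$. Let $\mathcal S^{(i)}$ be the dataset with $\xi_i$ replaced by $\xi_i'$. Write $g_{\mathcal S}$ for the function produced on $\mathcal S$, and $\Lambda_i$ for the likelihood ratio of the transcript under $\mathcal S^{(i)}$ relative to $\mathcal S$.

The laws of the $\xi_i'$ average to $P$. Exchanging $\xi_i$ with $\xi_i'$ and then changing measure gives

$$
\mathbb E[Pg]=\frac1b\sum_i\mathbb E[g_{\mathcal S}(\xi_i')]=\frac1b\sum_i\mathbb E[g_{\mathcal S^{(i)}}(\xi_i)]=\frac1b\sum_i\mathbb E[\Lambda_i\,g_{\mathcal S}(\xi_i)]. \tag{8}
$$

The same identity for $|g|$, with Cauchy–Schwarz, shows that these expectations are finite.

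For real numbers $\Lambda\ge0$ and $g$, put $c=\min\{\Lambda,2\}-1\in[-1,1]$. By (3),

$$
\Lambda g-\phi(g)=cg-h(g)+(\Lambda-2)_+\,g\le\tfrac12(\Lambda-1)^2+(\Lambda-2)_+|g|. \tag{9}
$$

Since $\mathbb E\Lambda_i=1$ and $\gamma\le1/2$, stability gives

$$
\tfrac12\mathbb E(\Lambda_i-1)^2\le\tfrac12(e^{2\gamma^2}-1)\le2\gamma^2.
$$

With $p=(\ln2)/\gamma^2\ge2$, it also gives

$$
\mathbb E(\Lambda_i-2)_+^2\le2^{2-p}\,\mathbb E\Lambda_i^p\le4e^{-(\ln2)^2/(2\gamma^2)}\le4e^{-2/(9\gamma^2)}.
$$

Subtract $\mathbb E[\hat P_j\phi(g)]$ from (8) and use (9). Apply Cauchy–Schwarz to the last term, jointly over $i$ and the randomness. This proves the theorem. ∎

## D Proof of Theorem 2

By appending zero queries, we may assume that the number of rounds is fixed.

For the analysis only, set $y_r^{J+1}:=Pq_r$ and carry out steps 2 and 3 of Algorithm 1 also for $j=J$. This defines messages $x_r^J$, which we add to the transcript, and a function $g^J$. We keep $u^J=1$, so these additions do not affect the algorithm. Define

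$$
e_r^j:=y_r^j-Pq_r,\qquad\delta_r^j:=e_r^j-e_r^{j+1},\qquad\mathcal E_j:=\mathbb E\sum_r\|e_r^j\|^2.
$$

Then $x_r^j=\delta_r^j+\sigma_jZ_r^j$ and $\|\delta_r^j\|\le4s_r$. The parameters satisfy

$$
\eta_jV=b\gamma_j^2,\qquad\eta_j\sigma_j\sqrt V=16\gamma_j,\qquad\eta_js_r^2\le1. \tag{10}
$$

**Step 1: the transcript is $\gamma_j$-stable in block $j$.** The earlier messages determine the query $q_r$ and all weight functions. Conditionally on those messages, replacing a point of block $j$ therefore changes $y_r^j$ by at most $4s_r/b$ and leaves the other estimates unchanged. Within the cascade, only the messages $x_r^{j-1}$ and $x_r^j$ read this block.

By Lemma 2(1), the group $(x_r^j)_r$ is $\gamma_j/4$-stable in each block that it reads, because

$$
\sum_r\frac{16s_r^2}{b^2\sigma_j^2}\le\frac{\gamma_j^2}{16}.
$$

For $j\ge2$, Lemma 2(3) gives the stability parameter $(\gamma_{j-1}+\gamma_j)/4\le\gamma_j$. For $j=1$, it gives $\gamma/4+\gamma/2\le\gamma_1$.

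**Step 2: the final potential is bounded below.** Let $g_*^j$ be the final value of $g^j$. At a training point $\xi$,

$$
g_*^j(\xi)=-\eta_j\sum_r\langle\delta_r^j,q_r(\xi)\rangle-\eta_j\sigma_j\sum_r\langle Z_r^j,q_r(\xi)\rangle. \tag{11}
$$

The first sum has absolute value at most $4V$. Given the data, the second is a martingale with second moment at most $V$. By (10), Theorem 1 applies with $B=4b\gamma_j^2+16\gamma_j$.

Our hypotheses give two bounds on the exponential factor:

$$
e^{-1/(9\gamma_j^2)}\le e^{-J}\le\frac1b,\qquad e^{-1/(9\gamma_j^2)}\le9\gamma_j^2\le3\gamma_j.
$$

Using the first for the first term of $B$ and the second for the other, we obtain

$$
-\mathbb E\,\Phi_j(g_*^j)\le(2+8+96)\gamma_j^2=106\gamma_j^2. \tag{12}
$$

**Step 3: each block is almost as accurate as the next.** Let $j<J$. Since $\phi'$ is 1-Lipschitz and $u^j=\phi'(g^j)$, the change of $\Phi_j(g^j)$ in round $r$ is at most

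$$
-\eta_j\langle x_r^j,e_r^j\rangle+\frac{\eta_j^2}2\hat P_j\big[\langle x_r^j,q_r\rangle^2\big].
$$

Its expectation over the fresh noise $Z_r^j$ is at most

$$
-\eta_j\langle\delta_r^j,e_r^j\rangle+\frac{\eta_j^2s_r^2}2\big(\|\delta_r^j\|^2+\sigma_j^2\big). \tag{13}
$$

The dimension does not appear, because the noise enters the quadratic term only through inner products with $q_r(\xi)$. Now use the identity

$$
2\langle\delta_r^j,e_r^j\rangle=\|e_r^j\|^2-\|e_r^{j+1}\|^2+\|\delta_r^j\|^2.
$$

Since $\eta_js_r^2\le1$, the terms in $\|\delta_r^j\|^2$ have a nonpositive total. Thus (13) is at most

$$
-\frac{\eta_j}2\big(\|e_r^j\|^2-\|e_r^{j+1}\|^2\big)+\frac{\eta_j^2\sigma_j^2s_r^2}2.
$$

Sum over $r$ and use $\Phi_j(0)=0$, (10) and (12). This gives

$$
\frac{\eta_j}2(\mathcal E_j-\mathcal E_{j+1})\le(106+128)\gamma_j^2.
$$

Since $\gamma_j^2/\eta_j=V/b$, we conclude that

$$
\mathcal E_j\le\mathcal E_{j+1}+468\,V/b. \tag{14}
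$$

**Step 4: the last block is accurate.** Because $u^J=1$, we have

$$
Pg_*^J-\hat P_Jg_*^J=\eta_J\sum_r\langle x_r^J,e_r^J\rangle.
$$

The right side has expectation $\eta_J\mathcal E_J$, since $\delta_r^J=e_r^J$. The left side is at most $-\Phi_J(g_*^J)+\frac12\hat P_J[(g_*^J)^2]$. By (11), (10) and Cauchy–Schwarz,

$$
\tfrac12\mathbb E\,\hat P_J[(g_*^J)^2]\le\eta_J^2V\mathcal E_J+256\gamma_J^2.
$$

Together with (12), this gives

$$
\eta_J(1-\eta_JV)\,\mathcal E_J\le362\gamma_J^2.
$$

Finally, $\eta_JV=b\,2^{1-J}\gamma^2\le2\gamma^2\le1/2$, so $\mathcal E_J\le724\,V/b$. Adding the inequalities (14) yields $\mathcal E_1\le724\,JV/b$. ∎

## E Proof of Theorem 3

### E.1 Proof of Proposition 2

Each query is used for $b$ rounds and $V=b\sum_ts_t^2$, so condition 1 of Theorem 2 holds.

We have $\bar y_t=\hat P_1[\bar u_tq_t]$, where the averaged weight function $\bar u_t$ takes values in $[0,2]$ and is determined by earlier messages. The answers therefore read only block 1. Replacing one of its points moves the conditional mean of $a_t$ by at most $4s_t/b$. By (4),

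$$
\sum_t\frac{16s_t^2}{b^2\nu_t^2}=\frac{\gamma^2}4,
$$

so condition 2 follows from Lemma 2(1).

Jensen's inequality and Theorem 2 now give

$$
\mathbb E\sum_t\|\bar y_t-Pq_t\|^2\le\frac1b\cdot\frac{724JV}b=\frac{724J}b\sum_ts_t^2.
$$

The fresh noise in (4) adds $d\sum_t\nu_t^2$, which is the second term of the claim. ∎

### E.2 Completion of the proof

If $\epsilon>\bar G$, the bound follows from $\mathcal G(w_0)\le\bar G$. Otherwise, Propositions 1 and 2 give

$$
\mathbb E[\mathcal G(\hat w)^2]\le\mathcal O(1)\Big(\epsilon^2+\frac{\bar G^2J}b+\bar G^2DT_0\Big).
$$

We have $J/b\le2J^2/N$ and $T_0\le2+2\bar L\Delta/(\bar G\epsilon)$. The choice of $\epsilon$ ensures $\bar G\bar L\Delta D/\epsilon\le\epsilon^2$. Substituting these estimates proves the bound.

The number of iterations satisfies

$$
T\le\frac{2\bar G}\epsilon+\frac{2\bar L\Delta}{\epsilon^2}\le2\sqrt N+\frac2D=\mathcal O(N^2).
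$$

Each iteration evaluates $\mathcal O(N)$ gradients and runs $b$ rounds of $\mathcal O(Nd)$ operations each. ∎

### E.3 Proof of Corollary 2

Let $R$ be the diameter of $\mathcal W$, and let $\hat F$ be the empirical loss on the first half of the data. By Hoeffding's lemma, the process $X_w:=F(w)-\hat F(w)$ has sub-Gaussian increments with parameter $\mathcal O(\bar G\|w-w'\|/\sqrt N)$. For $r\le R$, the set $\mathcal W$ can be covered by $(3R/r)^d$ balls of radius $r$. Dudley's inequality in its tail form [25, Theorem 8.1.6] therefore gives

$$
\mathbb E\sup_{w,w'}(X_w-X_{w'})^2\le\mathcal O(1)\,\bar G^2R^2d/N.
$$

Since $w_0$ minimizes $\hat F$, we have $F(w_0)-\inf_{\mathcal W}F\le\sup_{w,w'}(X_w-X_{w'})$. Assumption 1 thus holds for the second half of the data with $\Delta=\mathcal O(\bar GR\sqrt{d/N})$. Apply Theorem 3 with this $\Delta$ and $\gamma^2=1/(9J)$. ∎

## F Proof of Theorem 4

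We may assume that $N$ exceeds an absolute constant and that $k\le N^2$. Otherwise, answering zero satisfies the bound.

We use the AboveThreshold procedure [24, Theorem 3.23]. It receives a sequence of statistics, each of which changes by at most $\kappa$ when one data point is replaced. It adds Laplace noise of scale $2\kappa/\varepsilon$ to a threshold $\theta$ once, and fresh Laplace noise of scale $4\kappa/\varepsilon$ to each statistic. It reports "no alarm" until a noisy statistic reaches the noisy threshold, at which point it raises an alarm and stops. For datasets differing in one point, the likelihood ratio of any sequence of reports lies in $[e^{-\varepsilon},e^\varepsilon]$.

**The mechanism.** In this appendix, set $b:=\lfloor N/J^2\rfloor$. Let $Q$ be the largest integer with $2^{Q+1}\le b/(9J)$, so that $1\le Q\le J$. For $l=1,\dots,Q$, put

$$
M_l:=2^{Q-l},\qquad V_l:=4M_l,\qquad\gamma_{(l)}^2:=V_l/b.
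$$

Then $\gamma_{(l)}^2\le1/(9J)$ for every $l$, and $\gamma_{(1)}^2>1/(18J)$.

Run $Q$ scalar copies of Algorithm 1 on disjoint data. Copy $l$ has $J$ blocks of size $b$ and parameters $(\gamma_{(l)},V_l)$. Let $Y_l(q)$ be its current weighted estimate of $q$ on its first block, and put $Y_{Q+1}(q):=Pq$.

For $l\le Q$, *test $l$* applies AboveThreshold to the statistics $|Y_l(q)-Y_{l+1}(q)|$, restarting after each alarm. Its parameters are

$$
\kappa=\frac4b,\qquad\varepsilon=\frac1{4\sqrt b},\qquad\theta=\frac{C_0J}{\sqrt b},
$$

where $C_0$ is a sufficiently large absolute constant. A query $q$ is handled as follows.

1. Apply tests $1,\dots,Q$ to $q$ in order, stopping at the first alarm.
2. If test $l$ raises an alarm, run one round on $q$ in copy $l$, and also in copy $l+1$ if $l<Q$. Halt if this was the $M_l$-th alarm of test $l$. Otherwise, return to step 1.
3. If no test raises an alarm, answer $Y_1(q)+\nu Z$, where $\nu:=16\sqrt k/(b\gamma_{(1)})$.

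Test $Q$ uses $P$, so the actual mechanism omits it. Since $M_Q=1$, the two versions agree whenever the version described above does not halt. It therefore suffices to analyze that version. Step 1 is executed at most $k+\sum_lM_l\le k+b$ times, so the running time is polynomial.

**Theorem 2 applies to each copy.** Copy $l$ runs a round only after an alarm of test $l-1$ or test $l$. It thus runs at most $3M_l\le V_l$ rounds. Condition 1 holds with $s_r=1$, because $b\gamma_{(l)}^2=V_l$.

Outside its own rounds, only the first block of a copy is read. For $l\ge2$, that block is read by tests $l-1$ and $l$. For $l=1$, it is read by test 1 and by the answers. By Lemma 2(2), each of these tests has stability parameter at most $\varepsilon\sqrt{2M_l}\le\gamma_{(l)}/4$. By Lemma 2(1), the answers are $\gamma_{(1)}/4$-stable. Lemma 2(3) now gives condition 2.

Let $W_l$ be the sum of $(Y_l(q)-Pq)^2$ over the rounds of copy $l$, with each estimate taken before the update. Put $W_{Q+1}:=0$. Theorem 2 gives

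$$
\mathbb E W_l\le724\,JV_l/b\qquad(1\le l\le Q). \tag{15}
$$

**Halting is unlikely.** The tests use at most $2J(k+b)\le4N^3$ Laplace variables, each of scale at most $64/\sqrt b$. For large $C_0$, with probability at least $0.97$, all of them are at most $\theta/4$ in absolute value. Call this event $A$.

On $A$, an alarm of test $l$ implies $|Y_l(q)-Y_{l+1}(q)|\ge\theta/2$. The rounds that follow it therefore add at least $\theta^2/8$ to $W_l+W_{l+1}$. By (15) and Markov's inequality,

$$
\mathbb P(A\text{ holds and test }l\text{ raises }M_l\text{ alarms})\le\frac{8\,\mathbb E[W_l+W_{l+1}]}{M_l\theta^2}\le\frac{\mathcal O(1)J}{b\theta^2}=\frac{\mathcal O(1)}{C_0^2J}.
$$

There are at most $J$ tests. For large $C_0$, the probability that $A$ holds and the mechanism halts is thus at most $0.03$.

**Accuracy.** Suppose $A$ holds and the mechanism does not halt. Each answer follows a pass through the tests with no alarm, during which no weights change. At that moment, $|Y_l(q)-Y_{l+1}(q)|\le3\theta/2$ for every $l\le Q$. Hence

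$$
|Y_1(q)-Pq|\le3Q\theta/2=\mathcal O(J^2/\sqrt b).
$$

Except with probability $0.03$, all $k$ Gaussian perturbations in step 3 have size $\mathcal O(\nu\sqrt J)=\mathcal O(J\sqrt k/b)$. Since $b\ge N/(2J^2)$, with probability at least $9/10$ every answer has error at most

$$
\mathcal O(1)\,J^3\Big(\frac1{\sqrt N}+\frac{\sqrt k}N\Big).\qquad∎
$$
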